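\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\aon}{\alpha_{\mathsf{on}}}
\newcommand{\aoff}{\alpha_{\mathsf{off}}}
\newcommand{\xref}{x_{\mathsf{ref}}}
\newcommand{\tmin}{\mathsf{t}_{\mathsf{min}}}
\newcommand{\Tfin}{\mathsf{T}}

\begin{document}

\title[A short proof for the randomly perturbed dc/dc converter]{A short proof of the law of large numbers for a randomly perturbed dc/dc converter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of Pahlajani's functional law of large numbers for a first-order {\sc dc}/{\sc dc} buck converter whose input carries white noise of size $\eps$. As in that theorem, the parameters satisfy a stability condition and the converter starts on its periodic orbit. The proof rests on an exact identity: within each clock period, the noisy current equals the noiseless flow evaluated at a shifted initial value. Since the noiseless flow contracts over one period, no estimates of passage-time probabilities are needed. We obtain that the Skorokhod distance to the periodic orbit over $\Tfin$ periods has $L^p$ norm $\mathscr{O}(\eps\sqrt{p+\log\Tfin})$ for $1\le p<\infty$. This recovers the original theorem, which covers horizons $\Tfin=\mathscr{O}(1/\eps^\nu)$ with $0\le\nu<2/3$, and extends it to integer horizons with $\eps^2\log\Tfin\to0$.
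\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

A power converter works by alternating between circuit configurations, and its model accordingly alternates between ordinary differential equations ({\sc ode}). In the first-order buck converter \cite{BKYY}, the current rises until it meets a threshold, and then decays until a clock restarts the rise. For suitable parameters, the result is a stable periodic orbit. Noise in the input voltage turns the equation for the rising phase into a stochastic differential equation ({\sc sde}) and makes the switching times random. One would like to know for how long the converter still follows its orbit.

Pahlajani \cite[Theorem 3.1]{Pah16} proved that, for noise of size $\eps\searrow0$, the Skorokhod distance between the noisy trajectory and the orbit on which it starts tends to zero in $L^p$, $1\le p<\infty$, over horizons $\mathscr{O}(1/\eps^\nu)$, $0\le\nu<2/3$. That proof, the only one we know of, introduces a second small parameter and a nested sequence of events on which all switches so far have been nearly on time. The probabilities of an early and of a late switch are estimated separately, using a time change of martingales, the reflection principle and Gaussian tail bounds. The error in the current is then split into three sums. Khan and Pahlajani \cite{KP26b} have recently used a similar scheme of events, on fixed horizons, for a system with state-dependent impulses; see \cite{KP26a} for impulses at prescribed times. For smooth systems, Hitczenko and Medvedev \cite{HM13} study noisy limit cycles through an asymptotic expansion of a random Poincar\'e map.

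In the present paper, we observe that the noise in the converter can be moved {\it exactly} into the initial condition. If $f_s$ is the noiseless flow over a fraction $s$ of a clock period, then the noisy current satisfies
\begin{equation*}
X^\eps_{n+s}=f_s\big(X^\eps_n+\eps N^n_{s\wedge\theta_n}\big),\qquad 0\le s\le 1,
\end{equation*}
where $N^n$ is a Gaussian martingale and $\theta_n$ is the duration of the rising phase in $[n,n+1]$. Before the switch, this is just variation of constants. The point is that it remains true after the switch, however early or late that occurs. Under the stability condition of \cite{Pah16}, the map $f_1$ is a contraction, and a two-line induction then controls every sample path. The only probabilistic estimate left is Doob's inequality on a unit interval. The same argument gives a rate of convergence and reaches all integer horizons $\Tfin_\eps$ with $\eps^2\log\Tfin_\eps\to0$.

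Several ingredients are borrowed. From \cite{Pah16} we take the bound on the slope of $f_1$ and the piecewise-linear time deformation which aligns the switching times; both are worked out below, and no result of that paper is assumed. The principle that a contracting return map turns bounded inputs into bounded deviations is familiar in control theory as input-to-state stability; see \cite{VRP19} for hybrid periodic orbits. Bounding a maximum of $\Tfin$ random variables through moments of order $\log\Tfin$ is a standard device.

Section \ref{S:Problem} sets up the model and its periodic orbit. In Section \ref{S:Main}, we state Theorem \ref{T:Main} and derive it from two lemmas, which are proved in Section \ref{S:Proofs}.

\section{Problem Description}\label{S:Problem}

We recall the model of \cite{Pah16} in Sections \ref{SS:Det} and \ref{SS:Stoch}, solve it over one clock period in Section \ref{SS:Formulas}, and find the periodic orbit in Section \ref{SS:Orbit}. A state is a pair $(x,y)\in\mathscr{Z}\triangleq\BR\times\{0,1\}$, in which $x$ is the current and $y$ is the position of the switch ($1$ for {\sc on}, $0$ for {\sc off}). We write $\wedge$ for minimum and $\vee$ for maximum.

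\subsection{Deterministic switching system}\label{SS:Det}
Let $\aon,\aoff,\beta,\xref$ be positive constants with $m\triangleq\beta-\aon\xref>0$. The current is continuous and obeys
\begin{equation}\label{E:ode}
\frac{dx}{dt}=-\aon x+\beta\quad\text{when $y=1$},\qquad\qquad \frac{dx}{dt}=-\aoff x\quad\text{when $y=0$}.
\end{equation}
The switch turns {\sc off} when the current reaches $\xref$, and turns {\sc on} again at the first integer time strictly afterwards. Its position is a right-continuous function of time.

\subsection{Random perturbations}\label{SS:Stoch}
The perturbed state $Z^\eps_t=(X^\eps_t,Y^\eps_t)$, $\eps>0$, follows the same rules, except that the first equation in \eqref{E:ode} is replaced by
\begin{equation}\label{E:sde}
dX^\eps_t=(-\aon X^\eps_t+\beta)\,dt+\eps\,dW_t,
\end{equation}
with $W$ a standard Brownian motion. Both systems start in the {\sc on} position with current below $\xref$, so both currents remain in $J\triangleq(-\infty,\xref]$.

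\subsection{Explicit formulas}\label{SS:Formulas}

\subsubsection{Solution of deterministic switching system}
The solution of the {\sc on} equation from $\xi\in\BR$, and the time it needs to reach $\xref$ from $\xi\in J$, are
\begin{equation*}
u_s(\xi)\triangleq\frac{\beta}{\aon}+\Big(\xi-\frac{\beta}{\aon}\Big)e^{-\aon s},\qquad h(\xi)\triangleq\frac1{\aon}\log\frac{\beta-\aon\xi}{m}.
\end{equation*}
The inequality $u_s(\xi)\le\xref$ rearranges to $\beta-\aon\xi\ge me^{\aon s}$. Hence, for $s\ge0$,
\begin{equation}\label{E:threshold}
u_s(\xi)\le\xref\quad\Longleftrightarrow\quad \xi\in J\ \text{ and }\ s\le h(\xi),
\end{equation}
and equality on the left corresponds to $s=h(\xi)$. For $0\le s\le1$, the map $f_s:J\to J$ which sends the current at an integer time $n$ to the current at time $n+s$ is
\begin{equation}\label{E:flow}
f_s(\xi)\triangleq\begin{cases}u_s(\xi)&\text{if $s\le h(\xi)$,}\\ \xref\,e^{-\aoff(s-h(\xi))}&\text{if $s\ge h(\xi)$.}\end{cases}
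\end{equation}

\subsubsection{Solution of stochastic switching system}
For integers $n\ge0$, define the continuous martingales
\begin{equation*}
N^n_s\triangleq\int_n^{n+s}e^{\aon(v-n)}\,dW_v,\qquad s\ge0.
\end{equation*}
By variation of constants, the solution of \eqref{E:sde} which starts from $X^\eps_n$ at time $n$ takes the value $u_s(X^\eps_n+\eps N^n_s)$ at time $n+s$. The time spent {\sc on} during $[n,n+1]$ is therefore
\begin{equation*}
\theta_n\triangleq1\wedge\inf\{s\ge0:u_s(X^\eps_n+\eps N^n_s)=\xref\}.
\end{equation*}
We have $Y^\eps_{n+s}=1_{\{s<\theta_n\}}$ for $0\le s<1$, and
\begin{equation}\label{E:X}
X^\eps_{n+s}=\begin{cases}u_s(X^\eps_n+\eps N^n_s)&\text{if $0\le s\le\theta_n$,}\\ \xref\,e^{-\aoff(s-\theta_n)}&\text{if $\theta_n<s\le1$.}\end{cases}
\end{equation}
This is the process of \cite[(6)--(7)]{Pah16}, indexed by clock periods rather than by switching cycles. The formulas include periods spent entirely {\sc on} ($\theta_n=1$), as well as the case in which the threshold is met exactly at time $n$ ($\theta_n=0$).

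\subsection{Stable periodic orbit}\label{SS:Orbit}
Of the inequalities in \cite[Assumption 2.1]{Pah16}, we need only the upper bound on $\aoff$, which can be written as follows.

\begin{assumption}\label{A:stable}
The parameters satisfy $\beta>(\aon+\aoff)\,\xref$.
\end{assumption}

Equivalently, $\rho\triangleq e^{-\aon}\vee(\aoff\xref/m)$ is less than $1$.

\begin{proposition}\label{P:contraction}
Under Assumption \ref{A:stable}, the functions $h$, $f_s$ $(0\le s\le1)$ and $f_1$ are Lipschitz on $J$ with constants $1/m$, $1$ and $\rho$, respectively. The map $f_1$ has exactly one fixed point $x^*$. Moreover, $t^*\triangleq h(x^*)\in(0,1)$ and $x^*\in(0,\xref)$.
\end{proposition}

\begin{proof}
On $J$ we have $|h'(\xi)|=1/(\beta-\aon\xi)\le1/m$. The function $f_s$ is continuous. Its derivative is $e^{-\aon s}$ on the first branch of \eqref{E:flow}, and has modulus $\aoff f_s|h'|\le\aoff\xref/m$ on the second. This gives the Lipschitz constants, and the contraction principle gives $x^*$. If $t^*\ge1$, then $f_1(x^*)=u_1(x^*)>x^*$; if $t^*=0$, then $f_1(x^*)<\xref=x^*$. Thus $0<t^*<1$, and $x^*=\xref e^{-\aoff(1-t^*)}\in(0,\xref)$.
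\end{proof}

On $[0,\xref]$, $f_1$ is the stroboscopic map of \cite{Pah16}, so $x^*$ is the fixed point used there. The deterministic solution $z=(x,y)$ starting from $(x^*,1)$ is
\begin{equation*}
x(n+s)=f_s(x^*),\qquad y(n+s)=1_{\{s<t^*\}}\qquad(n=0,1,\dots,\quad 0\le s<1).
\end{equation*}
Since $0<x(t)\le\xref$, equation \eqref{E:ode} and Assumption \ref{A:stable} show that $x(\cdot)$ is $\beta$-Lipschitz.

\section{Main Result}\label{S:Main}

Trajectories are compared in the same metric as in \cite{Pah16}. For right-continuous paths $z_1,z_2:[0,\Tfin]\to\mathscr{Z}$ with left limits, the Skorokhod distance \cite{Bil99} is
\begin{equation*}
d_{[0,\Tfin]}(z_1,z_2)\triangleq\inf_\lambda\Big\{\gamma_\Tfin(\lambda)\vee\sup_{0\le t\le\Tfin}|z_1(t)-z_2(\lambda(t))|\Big\},
\end{equation*}
where $|\cdot|$ is the Euclidean norm, $\lambda$ ranges over the increasing homeomorphisms of $[0,\Tfin]$, and
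\begin{equation*}
\gamma_\Tfin(\lambda)\triangleq\sup_{0\le s<t\le\Tfin}\Big|\log\frac{\lambda(t)-\lambda(s)}{t-s}\Big|.
\end{equation*}
As $\gamma_\Tfin(\lambda^{-1})=\gamma_\Tfin(\lambda)$, the deformation may be applied to either path. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\begin{theorem}[Main Theorem]\label{T:Main}
Let Assumption \ref{A:stable} hold, and let $Z^\eps_0=z(0)=(x^*,1)$. There is a constant $C$, depending only on $\aon,\aoff,\beta,\xref$, such that for all $\eps>0$, $\Tfin\in\BN$ and $p\in[1,\infty)$,
\begin{equation}\label{E:rate}
\big\|d_{[0,\Tfin]}(Z^\eps,z)\big\|_p\le C\eps\sqrt{p+\log\Tfin}.
\end{equation}
In particular, if $\Tfin_\eps\in\BN$ and $\eps^2\log\Tfin_\eps\to0$ as $\eps\searrow0$, then for every $p\in[1,\infty)$,
\begin{equation*}
\lim_{\eps\searrow0}\BE\big[\big(d_{[0,\Tfin_\eps]}(Z^\eps,z)\big)^p\big]=0.
\end{equation*}
\end{theorem}

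\begin{remark}
The condition on $\Tfin_\eps$ holds whenever $\Tfin_\eps\le\mathfrak{T}/\eps^\nu$ for fixed $\mathfrak{T}\in\BN$ and $\nu\ge0$. Taking $\nu<2/3$ gives \cite[Theorem 3.1]{Pah16}.
\end{remark}

The hypotheses of Theorem \ref{T:Main} are in force from now on. The idea is that old errors shrink by a factor $\rho$ in each period, so that what matters is only the largest disturbance in a single period,
\begin{equation*}
M_\Tfin\triangleq\max_{0\le n<\Tfin}\ \sup_{0\le s\le1}|N^n_s|.
\end{equation*}
Put $\tmin\triangleq t^*\wedge(1-t^*)$ and $K\triangleq1+(2+\beta)/(m\,\tmin)$.

\begin{proposition}\label{P:pathwise}
For all $\eps>0$ and $\Tfin\in\BN$, every sample path satisfies
\begin{equation*}
d_{[0,\Tfin]}(Z^\eps,z)\le\frac{K}{1-\rho}\,\eps M_\Tfin.
\end{equation*}
\end{proposition}

We use two lemmas, each concerning a single sample path. The first is the identity announced in Section \ref{S:Intro}. The second passes to the Skorokhod metric.

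\begin{lemma}\label{L:identity}
For $n\ge0$ and $0\le s\le1$, the point $\xi^n_s\triangleq X^\eps_n+\eps N^n_{s\wedge\theta_n}$ lies in $J$, and
\begin{equation*}
X^\eps_{n+s}=f_s(\xi^n_s),\qquad\theta_n=1\wedge h(\xi^n_1).
\end{equation*}
\end{lemma}

\begin{lemma}\label{L:Skorokhod}
Let $\Tfin\in\BN$ and $\eta\ge0$. If $|X^\eps_t-x(t)|\le\eta$ for $0\le t\le\Tfin$, and $|\theta_n-t^*|\le\eta/m$ for $0\le n<\Tfin$, then $d_{[0,\Tfin]}(Z^\eps,z)\le K\eta$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:pathwise}]
Let $\eta\triangleq\eps M_\Tfin/(1-\rho)$. Suppose that $n<\Tfin$ and $|X^\eps_n-x^*|\le\rho\eta$, as is the case for $n=0$. Then, by Lemma \ref{L:identity} and Proposition \ref{P:contraction},
\begin{gather*}
|\xi^n_s-x^*|\le\rho\eta+\eps M_\Tfin=\eta\qquad(0\le s\le1),\\
|X^\eps_{n+1}-x^*|=|f_1(\xi^n_1)-f_1(x^*)|\le\rho\eta.
\end{gather*}
By induction, these bounds hold for all $n<\Tfin$. The same two results now give
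\begin{gather*}
|X^\eps_{n+s}-x(n+s)|=|f_s(\xi^n_s)-f_s(x^*)|\le\eta,\\
|\theta_n-t^*|\le|h(\xi^n_1)-h(x^*)|\le\eta/m,
\end{gather*}
so Lemma \ref{L:Skorokhod} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Main}]
Let $q$ be the least even integer with $q\ge p+\log\Tfin$. Each $N^n_1$ is a centred Gaussian variable with variance at most $e^{2\aon}$, so $\BE|N^n_1|^q\le e^{q\aon}(q-1)!!\le(e^{\aon}\sqrt q)^q$. Doob's inequality \cite[Theorem 1.3.8]{KS91} states that $\|\sup_{s\le1}|N_s|\|_q\le\frac{q}{q-1}\|N_1\|_q$ for a continuous martingale $N$. Therefore
\begin{equation*}
\BE\big[M_\Tfin^q\big]\le\sum_{n=0}^{\Tfin-1}\BE\Big[\sup_{0\le s\le1}|N^n_s|^q\Big]\le\Tfin\,\big(2e^{\aon}\sqrt q\big)^q.
\end{equation*}
Since $\Tfin^{1/q}\le e$, we get $\|M_\Tfin\|_p\le\|M_\Tfin\|_q\le2e^{1+\aon}\sqrt q$. As $q\le2(p+\log\Tfin)$, Proposition \ref{P:pathwise} yields \eqref{E:rate}.
\end{proof}

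\section{Proofs of Lemmas}\label{S:Proofs}

\begin{proof}[Proof of Lemma \ref{L:identity}]
For $s\le\theta_n$, formula \eqref{E:X} gives $u_s(\xi^n_s)=X^\eps_{n+s}\le\xref$. By \eqref{E:threshold}, we have $\xi^n_s\in J$ and $s\le h(\xi^n_s)$, whence $X^\eps_{n+s}=f_s(\xi^n_s)$. If $\theta_n=1$, this proves the lemma.

If $\theta_n<1$, then $X^\eps_{n+\theta_n}=\xref$, and the equality case of \eqref{E:threshold} gives $h(\xi^n_{\theta_n})=\theta_n$. For $\theta_n\le s\le1$ we have $\xi^n_s=\xi^n_{\theta_n}$. Hence $h(\xi^n_s)=\theta_n$, and $f_s(\xi^n_s)=\xref e^{-\aoff(s-\theta_n)}=X^\eps_{n+s}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Skorokhod}]
Let $\delta\triangleq\eta/(m\,\tmin)$, so that $K\eta=\eta+(2+\beta)\delta$. If $\delta>1/2$, the choice $\lambda(t)=t$ bounds the distance by $\eta+1\le K\eta$.

Suppose that $\delta\le1/2$. For $n<\Tfin$ we have $|\theta_n-t^*|\le\delta\,\tmin$, so $\theta_n\in(0,1)$. Let $\lambda$ fix the integers, send $n+t^*$ to $n+\theta_n$, and be linear in between. Its slopes $\theta_n/t^*$ and $(1-\theta_n)/(1-t^*)$ lie in $[1-\delta,1+\delta]$, and so do its difference quotients, which are averages of slopes. Thus $\gamma_\Tfin(\lambda)\le-\log(1-\delta)\le2\delta$ and, because $\lambda$ fixes the integers, $|\lambda(t)-t|\le\delta$. By construction, $Y^\eps_{\lambda(t)}=y(t)$ on $[0,\Tfin]$; at $t=\Tfin$, both sides equal $1$ because $\theta_{\Tfin-1}<1$. Since $x(\cdot)$ is $\beta$-Lipschitz,
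\begin{equation*}
|Z^\eps_{\lambda(t)}-z(t)|\le|X^\eps_{\lambda(t)}-x(\lambda(t))|+|x(\lambda(t))-x(t)|\le\eta+\beta\delta.
\end{equation*}
The distance is therefore at most $2\delta\vee(\eta+\beta\delta)\le K\eta$.
\end{proof}

\end{document}
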